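\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pb}{\mbox{\rm (P)}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}

\begin{document}

\title{A Short Proof of the Optimality Conditions for Sparse Infinite Horizon Control of Semilinear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the first order optimality conditions of Casas and Kunisch for an infinite horizon tracking problem. The state equation is semilinear parabolic in at most three space dimensions, the controls take values in a bounded closed convex set, and the cost promotes sparsity in time. The nonlinearity is $C^1$, vanishes at the origin and is nondecreasing near it, and its derivative is locally bounded and bounded from below. The optimal cost is assumed to be finite. The proof rests on one energy estimate, whose constant depends on the measure of the space-time set where a potential is negative, but not on the horizon. It needs no auxiliary control problems, no pointwise bound for the state on the whole time axis, and no implicit function theorem.
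\end{abstract}

\section{Introduction}
\label{S1}

This paper is concerned with the optimality system that Casas and Kunisch obtained in \cite[Theorem 5.1]{CK22} for an infinite horizon control problem with a sparsity promoting cost. Our purpose is to derive it, in full, by a direct and elementary argument.

Necessary conditions on unbounded time intervals have a long history for ordinary differential equations; see Halkin \cite{Halkin} and the monograph \cite{CHL}. For semilinear parabolic equations, sparse controls were studied in \cite{CK17} for polynomial nonlinearities and in \cite{CK22} for general ones. If the nonlinearity is not monotone, two difficulties arise. An admissible control may have infinite cost, so it is not clear that a minimizer can be perturbed. Moreover, the adjoint equation must be solved from $t=\infty$ with a potential that changes sign.

In \cite{CK22} these difficulties are overcome by introducing penalized finite horizon problems and proving, in turn, the convergence of their controls, states, adjoint states and multipliers. A second route was developed in \cite{CK23} for a quadratic control cost and a more integrable target. There the states are estimated in $L^\infty$ on the whole time axis, see also \cite{CK25}, and the control-to-state mapping is shown to be differentiable. Related results are found in \cite{CK24} for sparse controls depending only on time, and in \cite{CJ26,Khanh} for monotone nonlinearities. A further approach, based on feedback stabilization and Robinson's constraint qualification, is taken in \cite{CKdet}.

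The problem under consideration is
\[
\Pb\qquad \min_{u\in\Uad} J(u)=\frac12\int_0^\infty\!\!\int_\Omega (y_u-y_d)^2\dx\dt+\kappa\int_0^\infty\|u(t)\|_{L^2(\omega)}\dt,
\]
where $\Uad=\{u\in L^\infty(0,\infty;L^2(\omega)) : u(t)\in\K\text{ for a.a. }t>0\}$ and $y_u$ solves
\begin{equation}
\left\{\begin{array}{l}
\displaystyle\frac{\partial y}{\partial t}-\Delta y+ay+f(x,t,y)=g+u\chi_\omega\ \text{ in } Q=\Omega\times(0,\infty),\\[1ex]
\partial_n y=0\ \text{ on }\Sigma=\partial\Omega\times(0,\infty),\qquad y(0)=y_0\ \text{ in }\Omega.
\end{array}\right.
\label{E1.1}
\end{equation}
The data are those of \cite{CK22}. The set $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded Lipschitz domain, $\omega\subset\Omega$ has positive measure, and $u\chi_\omega$ is the extension of $u$ by zero. We assume $\kappa>0$, $y_d\in L^2(Q)$, $y_0\in L^\infty(\Omega)$, $g\in L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$, and $a\in L^\infty(\Omega)$ with $0\le a\not\equiv0$. The set $\K\subset L^2(\omega)$ is closed, convex and bounded. Two examples are
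\begin{align}
&\K=\{v\in L^2(\omega):\|v\|_{L^2(\omega)}\le\gamma\},\quad 0<\gamma<\infty,\label{E1.2}\\
&\K=\{v\in L^2(\omega):\alpha\le v\le\beta\text{ a.e. in }\omega\},\quad\alpha<0<\beta.\label{E1.3}
\end{align}
The function $f$ vanishes at $y=0$, and its derivative with respect to $y$ is locally bounded, bounded from below, and nonnegative near $y=0$; see \eqref{E2.1}--\eqref{E2.3}. For every solution of \Pb\ with finite cost we obtain the optimality system, the uniqueness of the adjoint state and, in the cases \eqref{E1.2} and \eqref{E1.3}, the uniqueness of the multipliers.

The idea is the following. A state $\bar y$ with finite cost lies in $L^2(Q)$. By Chebyshev's inequality, the potential $\frac{\partial f}{\partial y}(\cdot,\cdot,\bar y)$ is then negative only on a subset of $Q$ of finite measure. Lemma \ref{L3.1} shows that such a potential changes the usual energy estimate only by a factor independent of the horizon. Used backward in time, this lemma produces the adjoint state. Used forward in time, it shows that small perturbations of the control keep the state in $L^2(Q)$. One integration by parts then gives the derivative of the tracking term.

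Several ingredients come from earlier work. Absorbing the negative part of the potential by means of the embedding $H^1(\Omega)\subset L^4(\Omega)$ is an idea of \cite[Section 4.2]{CK22}. There it is applied for large times, once the states have been shown to decay. We apply it whenever the negativity set is small and leave the remaining times to Gronwall's inequality, so that no decay has to be proved first. Stability of square integrable states under perturbations of the control is known in the framework of \cite{CK23}. Specifying the adjoint state in advance and then varying the control directly on the infinite interval is the strategy of Aseev and Veliov \cite{AV} for ordinary differential equations. We do not reprove the other results of \cite{CK22}, such as the existence of solutions or the convergence of the finite horizon problems, and we do not use them.

The plan of the paper is as follows. Section \ref{S2} fixes the assumptions and recalls the classical theory on bounded time intervals. Section \ref{S3} contains the energy estimate and its consequences. The optimality system and the sparsity of optimal controls are derived in Section \ref{S4}.

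\section{Well-Posedness of the State Equation}
\label{S2}

Let $f:Q\times\mathbb R\to\mathbb R$ be a Carath\'eodory function that is $C^1$ in its last variable, with derivative $f_y$. Throughout the paper we assume that there are constants $\Lambda,m>0$ and $C_M$, $M>0$, such that for almost all $(x,t)\in Q$
\begin{align}
&f(x,t,0)=0,\qquad |f_y(x,t,y)|\le C_M\quad\text{if }|y|\le M,\label{E2.1}\\
&f_y(x,t,y)\ge-\Lambda\quad\text{for all }y\in\mathbb R,\label{E2.2}\\
&f_y(x,t,y)\ge0\quad\text{if }|y|<m.\label{E2.3}
\end{align}

\begin{remark}
These conditions follow from the hypotheses (2.2)--(2.4) and (4.10) under which \cite[Theorem 5.1]{CK22} is proved: in the notation used there, take $\Lambda=C_{M_f}$ and $m=m_f$. The comparison function $\hat f$ of \cite[(2.3)]{CK22} is not needed here.
\end{remark}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Omega)$, and add the subscript $\omega$ for those of $L^2(\omega)$. We set $Q_T=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,\infty)$, $\U=L^\infty(0,\infty;L^2(\omega))$, and $V=H^1(\Omega)$. The operator $A:V\to V^*$ is defined by
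\[
\langle Ay,z\rangle=\int_\Omega(\nabla y\cdot\nabla z+ayz)\dx.
\]
Since $0\le a\not\equiv0$, the expression $\|z\|_V=\langle Az,z\rangle^{1/2}$ is an equivalent norm on $V$. Hence there is $C_V\ge1$ such that
\begin{equation}
\|z\|\le C_V\|z\|_V\quad\text{and}\quad\|z\|_{L^4(\Omega)}\le C_V\|z\|_V\qquad\forall z\in V.
\label{E2.4}
\end{equation}
For $T<\infty$, the space $W(0,T)=\{z\in L^2(0,T;V):z'\in L^2(0,T;V^*)\}$ is embedded in $C([0,T];L^2(\Omega))$, and its elements can be integrated by parts in time.

\begin{definition}
A solution of \eqref{E1.1} is a function $y$ on $Q$ with $y(0)=y_0$ which, for every $T<\infty$, belongs to $W(0,T)\cap L^\infty(Q_T)$ and satisfies $y'+Ay+f(\cdot,\cdot,y)=g+u\chi_\omega$ in $L^2(0,T;V^*)$.
\end{definition}

We use two classical facts about linear equations.
\begin{itemize}
\item[(i)] For $b\in L^\infty(Q_T)$, $h\in L^2(Q_T)$ and a given value $z(0)\in L^2(\Omega)$, the equation
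\begin{equation}
z'+Az+bz=h\quad\text{in }(0,T)
\label{E2.5}
\end{equation}
has a unique solution $z\in W(0,T)$, and $z\ge0$ if $h\ge0$ and $z(0)\ge0$. See \cite[Chapter III]{Showalter}; the sign is obtained by testing with the negative part of $z$.
\item[(ii)] The Neumann heat semigroup $S(t)$ on $\Omega$ is contractive on $L^\infty(\Omega)$ and satisfies $\|S(t)z\|_{L^\infty(\Omega)}\le c(1+t^{-n/4})\|z\|$ for $t>0$. See \cite[Section 2.4]{Davies}.
\end{itemize}
The next lemma is standard as well. We include its proof for completeness.

\begin{lemma}
Let $T<\infty$, $b\in L^\infty(Q_T)$, and $b\ge-\Lambda$. There is a constant $c_T$, independent of $b$, such that every solution of \eqref{E2.5} satisfies
\begin{equation}
\|z\|_{L^\infty(Q_T)}\le c_T\big(\|z(0)\|_{L^\infty(\Omega)}+\|h\|_{L^\infty(0,T;L^2(\Omega))}\big).
\label{E2.6}
\end{equation}
Moreover, \eqref{E1.1} has a unique solution $y_u$ for every $u\in\U$.
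\label{L2.1}
\end{lemma}

\begin{proof}
Let $\zeta\ge0$ solve $\zeta'+A\zeta-(a+\Lambda)\zeta=|h|$ with $\zeta(0)=|z(0)|$. The functions $\zeta\pm z$ solve \eqref{E2.5} with right-hand sides $|h|\pm h+(a+b+\Lambda)\zeta\ge0$ and nonnegative initial values. Hence
\[
|z(t)|\le\zeta(t)=e^{\Lambda t}S(t)|z(0)|+\int_0^te^{\Lambda(t-s)}S(t-s)|h(s)|\ds,
\]
and \eqref{E2.6} follows from (ii) because $n/4<1$.

Now replace $f(x,t,y)$ by $f(x,t,\max\{-k,\min\{y,k\}\})$. This function is globally Lipschitz in $y$, so the modified equation has a solution $y\in W(0,T)$ by (i) and the contraction principle. Its nonlinear term can be written as $by$ with $b$ bounded and $b\ge-\Lambda$. Thus \eqref{E2.6} bounds $y$ independently of $k$, and the truncation is inactive for large $k$. The difference of two bounded solutions solves \eqref{E2.5} with a bounded potential and zero data, so it vanishes. As $T$ is arbitrary, the proof is complete.
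\end{proof}

\section{Estimates on the Infinite Horizon}
\label{S3}

\subsection{An energy estimate}

\begin{lemma}
There is a constant $C_0$, depending only on $\Omega$, $a$ and $\Lambda$, with the following property. Let $T<\infty$, $h\in L^2(Q_T)$, and $b\in L^\infty(Q_T)$ with $b\ge-\Lambda$. Set $E=\{(x,t)\in Q_T:b(x,t)<0\}$. Then every solution of \eqref{E2.5} satisfies
\begin{equation}
\max_{0\le t\le T}\|z(t)\|^2+\int_0^T\|z\|_V^2\dt\le C_0e^{C_0|E|}\big(\|z(0)\|^2+\|h\|^2_{L^2(Q_T)}\big).
\label{E3.1}
\end{equation}
The same holds for the equation $-z'+Az+bz=h$, with $z(T)$ in place of $z(0)$.
\label{L3.1}
\end{lemma}

\begin{proof}
Let $E_t=\{x\in\Omega:(x,t)\in E\}$ and define $\delta>0$ by $\Lambda C_V^2\sqrt\delta=\frac14$. If $|E_t|\le\delta$, then H\"older's inequality and \eqref{E2.4} give
\[
\Lambda\int_{E_t}z^2\dx\le\Lambda|E_t|^{1/2}\|z\|^2_{L^4(\Omega)}\le\frac14\|z\|_V^2.
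\]
If $|E_t|>\delta$, the left-hand side is at most $\Lambda\|z\|^2\le\frac\Lambda\delta|E_t|\,\|z\|^2$. In both cases
\[
-\int_\Omega bz^2\dx\le\frac14\|z\|_V^2+\frac\Lambda\delta|E_t|\,\|z\|^2.
\]
Testing \eqref{E2.5} with $z$ and using $(h,z)\le\frac14\|z\|_V^2+C_V^2\|h\|^2$, we obtain
\[
\frac{\mathrm d}{\mathrm dt}\|z\|^2+\|z\|_V^2\le\frac{2\Lambda}\delta|E_t|\,\|z\|^2+2C_V^2\|h\|^2 .
\]
Since $\int_0^T|E_t|\dt=|E|$, Gronwall's inequality applied to $\|z(t)\|^2+\int_0^t\|z\|_V^2\ds$ yields \eqref{E3.1}. The last assertion follows by the substitution $t\mapsto T-t$.
\end{proof}

\subsection{The adjoint state}

For the rest of this section, $\bar u\in\U$ is a control whose state $\bar y$ belongs to $L^2(Q)$. We put
\[
\bar b=f_y(\cdot,\cdot,\bar y),\qquad r=\bar y-y_d\in L^2(Q).
\]

\begin{lemma}
There is exactly one $\bar\varphi\in L^2(Q)$ which, for every $T<\infty$, belongs to $W(0,T)$ and satisfies
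\begin{equation}
-\bar\varphi'+A\bar\varphi+\bar b\bar\varphi=r\quad\text{in }(0,T).
\label{E3.2}
\end{equation}
Moreover, $\bar\varphi\in L^2(0,\infty;V)\cap L^\infty(0,\infty;L^2(\Omega))$ and $\|\bar\varphi(t)\|\to0$ as $t\to\infty$.
\label{L3.2}
\end{lemma}

\begin{proof}
The potential $\bar b\ge-\Lambda$ is bounded on every $Q_T$. By \eqref{E2.3} and Chebyshev's inequality, $|\{\bar b<0\}|\le m^{-2}\|\bar y\|^2_{L^2(Q)}$. Hence \eqref{E3.1} holds for $\bar b$ with a factor $C$ independent of $T$.

Let $\varphi_k$ solve \eqref{E3.2} in $(0,k)$ with $\varphi_k(k)=0$, and extend it by zero for $t>k$. For $l>k$, the difference $\varphi_l-\varphi_k$ solves the same equation in $(0,l)$ with right-hand side $r\chi_{(k,l)}(t)$, and it vanishes for $t\ge l$. Therefore
\[
\sup_{t\ge0}\|\varphi_l(t)-\varphi_k(t)\|^2+\int_0^\infty\|\varphi_l-\varphi_k\|_V^2\dt\le C\int_k^\infty\|r\|^2\dt.
\]
Thus $\varphi_k$ converges to some $\bar\varphi$ in $L^2(0,\infty;V)$, and also in $L^2(\Omega)$ uniformly in $t$. As a uniform limit of continuous functions with compact support in time, $\bar\varphi$ is bounded in $L^2(\Omega)$ and tends to zero at infinity. By the equation, $\varphi_k'$ converges in $L^2(0,T;V^*)$ for every $T$, so $\bar\varphi\in W(0,T)$ and \eqref{E3.2} holds.

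If $\psi$ is the difference of two solutions, then $\|\psi(t)\|^2\le C\|\psi(T)\|^2$ for all $t\le T$. Since $\psi\in L^2(Q)$, we have $\liminf_{T\to\infty}\|\psi(T)\|=0$, and so $\psi=0$.
\end{proof}

\subsection{Perturbations of the control}

For $u\in\U$, the difference $w=y_u-\bar y$ satisfies
\begin{equation}
w'+Aw+b_uw=(u-\bar u)\chi_\omega,\quad w(0)=0,\quad\text{where } b_u=\int_0^1f_y(\cdot,\cdot,\bar y+\theta w)\,\mathrm d\theta.
\label{E3.3}
\end{equation}
The potential $b_u\ge-\Lambda$ is bounded on every $Q_T$.

\begin{lemma}
There is $L>0$ such that, for all $u\in\U$ with $L\|u-\bar u\|_{L^2(Q_\omega)}<1$,
\[
\max\Big\{\|y_u-\bar y\|_{L^2(Q)},\ \sup_{t\ge0}\|y_u(t)-\bar y(t)\|\Big\}\le L\|u-\bar u\|_{L^2(Q_\omega)}.
\]
\label{L3.3}
\end{lemma}

\begin{proof}
Set $N(T)=\|w\|_{L^2(Q_T)}$. By \eqref{E2.3}, the inequality $b_u<0$ implies $|\bar y|+|w|\ge m$. Hence, whenever $N(T)\le1$,
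\[
|\{b_u<0\}\cap Q_T|\le m^{-2}\big(\|\bar y\|_{L^2(Q)}+1\big)^2.
\]
Lemma \ref{L3.1} and \eqref{E2.4} now provide a constant $L$, independent of $u$ and $T$, such that
\begin{equation}
N(T)\le1\quad\Longrightarrow\quad\max\{N(T),\|w(T)\|\}\le L\|u-\bar u\|_{L^2(Q_\omega)}.
\label{E3.4}
\end{equation}
If the last quantity is less than $1$, then $N$ never takes the value $1$. Since $N$ is continuous and $N(0)=0$, we get $N(T)<1$ for all $T$. So the conclusion of \eqref{E3.4} holds for all $T$.
\end{proof}

We can now differentiate $F(u)=\frac12\|y_u-y_d\|^2_{L^2(Q)}$.

\begin{lemma}
For every $v\in\U\cap L^2(Q_\omega)$,
\[
\lim_{\rho\searrow0}\frac{F(\bar u+\rho v)-F(\bar u)}\rho=\int_{Q_\omega}\bar\varphi v\dx\dt.
\]
\label{L3.4}
\end{lemma}

\begin{proof}
Write $z_\rho=(y_{\bar u+\rho v}-\bar y)/\rho$ and $b_\rho=b_{\bar u+\rho v}$. By \eqref{E3.3},
\begin{equation}
z_\rho'+Az_\rho+b_\rho z_\rho=v\chi_\omega,\qquad z_\rho(0)=0.
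\label{E3.5}
\end{equation}
For small $\rho$, Lemma \ref{L3.3} bounds $\|z_\rho\|_{L^2(Q)}$ and $\sup_t\|z_\rho(t)\|$ by $R=L\|v\|_{L^2(Q_\omega)}$. Since
\[
\frac{F(\bar u+\rho v)-F(\bar u)}\rho=\int_Qrz_\rho\dx\dt+\frac\rho2\|z_\rho\|^2_{L^2(Q)},
\]
it suffices to find the limit of the first term on the right.

Fix $T<\infty$. Testing \eqref{E3.2} with $z_\rho$ and \eqref{E3.5} with $\bar\varphi$ gives
\[
\int_{Q_T}(rz_\rho-\bar\varphi v\chi_\omega)\dx\dt=\int_{Q_T}(\bar b-b_\rho)\bar\varphi z_\rho\dx\dt-(\bar\varphi(T),z_\rho(T)).
\]
By \eqref{E2.6}, $z_\rho$ is bounded in $L^\infty(Q_T)$ independently of $\rho$. Consequently, $b_\rho$ is bounded in $L^\infty(Q_T)$ for $\rho\le1$ and converges to $\bar b$ almost everywhere in $Q_T$. By dominated convergence, the integral on the right tends to zero. Adding the integrals over $Q\setminus Q_T$, we find
\begin{multline*}
\limsup_{\rho\searrow0}\Big|\int_Q(rz_\rho-\bar\varphi v\chi_\omega)\dx\dt\Big|\\
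\le R\|\bar\varphi(T)\|+R\|r\|_{L^2(Q\setminus Q_T)}+\|v\|_{L^2(Q_\omega)}\|\bar\varphi\|_{L^2(Q\setminus Q_T)}.
\end{multline*}
The right-hand side tends to zero as $T\to\infty$ by Lemma \ref{L3.2}.
\end{proof}

\section{Optimality Conditions for Problem (P)}
\label{S4}

Let $j$ be the norm of $Z=L^1(0,\infty;L^2(\omega))$, so that $J=F+\kappa j$ and $Z^*=\U$. A solution of \Pb\ is a minimizer $\bar u\in\Uad$ with $J(\bar u)<\infty$. Finiteness of the cost is understood in \cite{CK22} as well; it only excludes the case $J\equiv\infty$ on $\Uad$.

\begin{theorem}
Assume \eqref{E2.1}--\eqref{E2.3}, and let $\bar u$ be a solution of \Pb\ with state $\bar y$. Then there exist $\bar\varphi\in L^2(0,\infty;H^1(\Omega))\cap L^\infty(0,\infty;L^2(\Omega))$, belonging to $W(0,T)$ for every $T<\infty$, and $\bar\lambda,\bar\mu\in L^\infty(0,\infty;L^2(\omega))$ such that $\bar\lambda\in\partial j(\bar u)$ and
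\begin{align}
&\left\{\begin{array}{l}
\displaystyle-\frac{\partial\bar\varphi}{\partial t}-\Delta\bar\varphi+a\bar\varphi+f_y(x,t,\bar y)\bar\varphi=\bar y-y_d\ \text{ in }Q,\\[1ex]
\displaystyle\partial_n\bar\varphi=0\ \text{ on }\Sigma,\qquad\lim_{t\to\infty}\|\bar\varphi(t)\|_{L^2(\Omega)}=0,
\end{array}\right.\label{E4.1}\\
&\int_0^\infty\!\!\int_\omega\bar\mu(u-\bar u)\dx\dt\le0\qquad\forall u\in\Uad,\label{E4.2}\\
&\bar\varphi_{|Q_\omega}+\kappa\bar\lambda+\bar\mu=0.\label{E4.3}
\end{align}
The function $\bar\varphi$ is unique. In the cases \eqref{E1.2} and \eqref{E1.3}, so are $\bar\lambda$ and $\bar\mu$.
\label{T4.1}
\end{theorem}

\begin{proof}
Since $J(\bar u)<\infty$, we have $\bar y\in L^2(Q)$ and $\bar u\in Z$. Lemma \ref{L3.2} gives the existence, regularity and uniqueness of the solution $\bar\varphi$ of \eqref{E4.1}.

{\em Step 1 -- Existence of the multipliers.} Let $u\in\Uad\cap Z$. Then $v=u-\bar u$ belongs to $\U\cap Z\subset L^2(Q_\omega)$, and $\bar u+\rho v\in\Uad$ for $0<\rho<1$. The optimality of $\bar u$ and the convexity of $j$ imply
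\[
0\le\frac{F(\bar u+\rho v)-F(\bar u)}\rho+\kappa\big(j(u)-j(\bar u)\big).
\]
Letting $\rho\searrow0$ and using Lemma \ref{L3.4}, we get
\[
\int_{Q_\omega}\bar\varphi(u-\bar u)\dx\dt+\kappa\big(j(u)-j(\bar u)\big)\ge0\qquad\forall u\in\Uad\cap Z.
\]
This says that $-\bar\varphi_{|Q_\omega}\in\partial(\kappa j+I)(\bar u)$, where $I$ is the indicator function of the closed convex set $\Uad\cap Z$ in $Z$. As $j$ is finite and continuous on $Z$, the sum rule $\partial(\kappa j+I)=\kappa\partial j+\partial I$ applies \cite[Proposition I.5.6]{ET}. It yields $\bar\lambda\in\partial j(\bar u)$ and $\bar\mu\in\U$ satisfying \eqref{E4.3}, and \eqref{E4.2} for all $u\in\Uad\cap Z$.

For arbitrary $u\in\Uad$ and a bounded measurable set $B\subset(0,\infty)$, the control equal to $u$ on $B$ and to $\bar u$ elsewhere lies in $\Uad\cap Z$. Inserting it in \eqref{E4.2} and varying $B$, we obtain
\begin{equation}
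(\bar\mu(t),u(t)-\bar u(t))_\omega\le0\quad\text{for a.a. }t>0.
\label{E4.4}
\end{equation}
So the time integral in \eqref{E4.2} is well defined in $[-\infty,0]$ for every $u\in\Uad$, and \eqref{E4.2} is proved.

{\em Step 2 -- Uniqueness of the multipliers.} Let $\bar\lambda\in\partial j(\bar u)$ and $\bar\mu\in\U$ be any pair satisfying \eqref{E4.2} and \eqref{E4.3}. As above, \eqref{E4.4} holds. Since $j$ is the norm of $Z$, the inclusion $\bar\lambda\in\partial j(\bar u)$ means that $\|\bar\lambda\|_{\U}\le1$ and $\int_0^\infty(\bar\lambda,\bar u)_\omega\dt=j(\bar u)$. Equivalently,
\begin{equation}
\|\bar\lambda(t)\|_\omega\le1\quad\text{and}\quad(\bar\lambda(t),\bar u(t))_\omega=\|\bar u(t)\|_\omega\quad\text{for a.a. }t>0.
\label{E4.5}
\end{equation}
Hence $\bar\lambda(t)=\bar u(t)/\|\bar u(t)\|_\omega$ for almost all $t$ with $\bar u(t)\ne0$.

In the cases \eqref{E1.2} and \eqref{E1.3}, the control $u=\varepsilon\sign\bar\mu$ is admissible for small $\varepsilon>0$. With this choice, \eqref{E4.4} gives $\int_\omega|\bar\mu(x,t)|\dx\le0$, that is $\bar\mu(t)=0$, for almost all $t$ with $\bar u(t)=0$. Thus one of the two multipliers is determined at almost every time, and \eqref{E4.3} determines the other.
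\end{proof}

The sparsity properties of \cite[Section 5]{CK22} follow at once. Only the converse implication requires a special form of $\K$.

\begin{corollary}
Under the assumptions of Theorem \ref{T4.1}, for almost all $t>0$,
\[
\|\bar\varphi(t)\|_{L^2(\omega)}<\kappa\quad\Longrightarrow\quad\bar u(t)=0.
\]
In particular, there is $T_0<\infty$ such that $\bar u(t)=0$ for almost all $t>T_0$. In the cases \eqref{E1.2} and \eqref{E1.3}, conversely, $\|\bar\varphi(t)\|_{L^2(\omega)}\le\kappa$ for almost all $t$ with $\bar u(t)=0$.
\end{corollary}

\begin{proof}
Since $\bar u\in Z$ takes its values in the closed set $\K$, we have $0\in\K$. Taking $u=0$ in \eqref{E4.4} and using \eqref{E4.3} and \eqref{E4.5}, we get
\[
\kappa\|\bar u(t)\|_\omega\le(\kappa\bar\lambda(t)+\bar\mu(t),\bar u(t))_\omega=-(\bar\varphi(t),\bar u(t))_\omega\le\|\bar\varphi(t)\|_\omega\|\bar u(t)\|_\omega.
\]
This proves the implication, and $T_0$ exists because $\|\bar\varphi(t)\|\to0$. In the cases \eqref{E1.2} and \eqref{E1.3}, Step 2 above shows that $\bar\mu(t)=0$ where $\bar u(t)=0$. There we have $\|\bar\varphi(t)\|_\omega=\kappa\|\bar\lambda(t)\|_\omega\le\kappa$.
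\end{proof}

\begin{remark}
1) Choose $T_0$ so that $\|\bar\varphi(t)\|_\omega<\kappa$ for $t>T_0$. For any $\K$, one may then take $\bar\lambda=-\bar\varphi_{|Q_\omega}/\kappa$ and $\bar\mu=0$ for $t>T_0$. With this choice the integral in \eqref{E4.2} converges absolutely.

\noindent 2) The proof compares $\bar u$ only with the controls $\bar u+\rho(u-\bar u)$, where $u\in\Uad\cap Z$ and $\rho$ is small. It therefore also applies to local minimizers with finite cost, for instance in the sense of $L^2(Q_\omega)$ or of $\U$.

\noindent 3) As in \cite{CK22}, the operator $-\Delta$ may be replaced by a uniformly elliptic operator in divergence form with real bounded measurable coefficients, together with its conormal derivative. The adjoint equation then contains $A^*$. The argument is unchanged, since {\rm (i)}, {\rm (ii)} and \eqref{E2.4} remain valid; see \cite[Chapters 4 and 6]{Ouhabaz}.
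\end{remark}

\begin{thebibliography}{99}

\bibitem{AV}
S.~M. Aseev and V.~M. Veliov, \emph{Needle variations in infinite-horizon optimal control}, in Variational and Optimal Control Problems on Unbounded Domains, Contemp. Math. 619, AMS, Providence, 2014, pp.~1--17.

\bibitem{CHL}
D.~A. Carlson, A.~B. Haurie, and A.~Leizarowitz, \emph{Infinite Horizon Optimal Control}, 2nd ed., Springer, Berlin, 1991.

\bibitem{CJ26}
E.~Casas and N.~Jork, \emph{Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization}, arXiv:2603.18745, 2026.

\bibitem{CK17}
E.~Casas and K.~Kunisch, \emph{Stabilization by sparse controls for a class of semilinear parabolic equations}, SIAM J. Control Optim., 55 (2017), pp.~512--532.

\bibitem{CK22}
E.~Casas and K.~Kunisch, \emph{Infinite horizon optimal control problems for a class of semilinear parabolic equations}, SIAM J. Control Optim., 60 (2022), pp.~2070--2094. Numbers of statements and formulas refer to arXiv:2112.06535.

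\bibitem{CK23}
E.~Casas and K.~Kunisch, \emph{Infinite horizon optimal control for a general class of semilinear parabolic equations}, Appl. Math. Optim., 88 (2023), Paper No.~47.

\bibitem{CK24}
E.~Casas and K.~Kunisch, \emph{Temporally sparse controls for infinite horizon semilinear parabolic equations with norm constraints}, Control Cybernet., 53 (2024), pp.~11--42.

\bibitem{CK25}
E.~Casas and K.~Kunisch, \emph{Space-time $L^\infty$-estimates for solutions of infinite horizon semilinear parabolic equations}, Commun. Pure Appl. Anal., 24 (2025).

\bibitem{CKdet}
E.~Casas and K.~Kunisch, \emph{Optimality conditions for infinite horizon control problems under detectability and stabilizability assumptions}, preprint, University of Graz.

\bibitem{Davies}
E.~B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, Cambridge, 1989.

\bibitem{ET}
I.~Ekeland and R.~Temam, \emph{Convex Analysis and Variational Problems}, North-Holland, Amsterdam, 1976.

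\bibitem{Halkin}
H.~Halkin, \emph{Necessary conditions for optimal control problems with infinite horizons}, Econometrica, 42 (1974), pp.~267--272.

\bibitem{Khanh}
H.~Khanh, \emph{Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints}, arXiv:2612.34185, 2026.

\bibitem{Ouhabaz}
E.~M. Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, Princeton, 2005.

\bibitem{Showalter}
R.~E. Showalter, \emph{Monotone Operators in Banach Space and Nonlinear Partial Differential Equations}, Math. Surveys Monogr. 49, AMS, Providence, 1997.

\end{thebibliography}

\end{document}
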